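# Minimax Regret of Learning to Minimize Age of Information with Correlated Energy Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter with a finite battery sends status updates using hybrid automatic repeat request (HARQ). It knows neither the harvesting statistics nor the error probabilities. We determine how much age of information (AoI) it must lose while learning them. Suppose that harvesting follows an $S$-state Markov chain, the battery holds $K$ transmissions, the age is capped at $\Delta$, and the retransmission limit is at most $S$. A polynomial-time algorithm is shown to have regret $\tilde O(\Delta\sqrt{JKST})$ over $T$ slots, plus a term polylogarithmic in $T$, where $J$ is the optimal average AoI. No mixing assumption is made. For bounded $J$, a lower bound matches the dependence on all of $\Delta,K,S,T$ up to logarithmic factors, provided that $K$ and $S$ are at least of order $\ln T$.

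The analysis rests on a sharp inequality for any finite controlled system with an exogenous input. If a controller is optimal for the input law $Q$ and the true law is $P$, then its cost $L$ and the optimal cost $L^*$ satisfy $\sqrt L\le\sqrt{L^*}+\sqrt{2H\,D(P\|Q)}$. Here $H$ bounds the effect of the controlled state alone on the value function. This also gives regret bounds for hidden Markov and nonstationary harvesting.

## I. Introduction

A sensor that runs on ambient energy must ration its battery to keep a receiver up to date. The right decisions depend on how long the next outage will last and how likely a transmission is to succeed. Neither is usually known when the sensor is installed.

Age-optimal policies for known, memoryless energy harvesting (EH) were studied in [2]–[4]. Ceran, Gündüz and György [1] formulated a more realistic problem with Markov EH, a sensing cost and HARQ, and applied three reinforcement learning (RL) algorithms to it. Their experiments show that tabular learning slows down under correlated EH, but they give no finite-time guarantee. Optimistic learning of HARQ error probabilities was proposed in [5], and an AoI–energy tradeoff is learned in [6], both without a battery. Sliding-window algorithms for Bernoulli EH with a drifting rate appear in [7].

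General results for average-cost Markov decision processes (MDPs) do not settle the problem of [1]. The minimax bounds [8], [9] grow with the square root of the number of states times the span of the differential cost function. Here the state has five components, and the span is unbounded: it has order $1/q$ for an on–off source that switches with probability $q$. For MDPs with exogenous inputs, [10]–[12] remove the leading dependence on the number of controlled states. These results concern episodic problems, whereas a sensor has one trajectory and no resets.

When decisions do not affect a state, relative entropy bounds the cost of using a wrong model, for arbitrarily dependent data [13], [14]. Our basic inequality extends the loss bound of Hutter [14] to controlled systems. A square-root dependence on a buffer size is also known for competing with finitely many experts [15], using an algorithm that simulates every expert.

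The contributions of this paper are the following.

- A sharp inequality bounds the cost of controlling a system with a wrong input model (Theorem 1).
- With an unknown channel and an arbitrary EH process, the AoI regret is bounded in terms of the redundancy of compressing that process (Theorem 2).
- For Markov EH, a polynomial-time algorithm has a regret bound that holds uniformly over all chains. For rapidly mixing chains, its leading term depends only logarithmically on the battery size (Theorem 3).
- A lower bound within the same model establishes the minimax rate (Theorem 4).

Section II gives the model and Section III studies its value function. Section IV presents the algorithm, Section V the lower bound, and Section VI the conclusions. Proofs are in the Appendix.

## II. System Model

We use the model of [1], allowing a more general EH process. In slot $t=1,\dots,T$ the transmitter observes a harvesting state $Z_t$ from a set of size $S$. A known amount $e(Z_t)$ of energy is credited at the end of the slot. The law $P$ of $Z^T=(Z_1,\dots,Z_T)$ is unknown and is unaffected by the transmitter. In [1], $P$ is Markov and $e(z)=z$.

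The controlled state $X_t=(b_t,\delta^{rx}_t,\delta^{tx}_t,r_t)$ consists of the battery level, the age at the receiver, the age of the latest sample, and the retransmission count. The transmitter has three actions:

- stay idle ($\mathrm i$), using no energy;
- sense and send a new update ($\mathrm n$), using $E^s+E^{tx}$ units;
- retransmit ($\mathrm x$), using $E^{tx}$ units, which requires $r_t\ge1$.

The energy $E(A_t)$ of the chosen action must not exceed $b_t$. A new update has *index* $0$ and a retransmission has index $r_t$. A transmission of index $r$ fails independently with unknown probability $g(r)$, and the outcome is fed back. The state evolves as

$$
\begin{aligned}
b_{t+1}&=\min\{b_t-E(A_t)+e(Z_t),B\},\\
\delta^{tx}_{t+1}&=\begin{cases}1,&A_t=\mathrm n,\\ \min\{\delta^{tx}_t+1,\Delta\},&\text{otherwise,}\end{cases}\\
\delta^{rx}_{t+1}&=\begin{cases}\delta^{tx}_{t+1},&\text{after a success},\\ \min\{\delta^{rx}_t+1,\Delta\},&\text{otherwise.}\end{cases}
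\end{aligned}
$$

The count $r_{t+1}$ is $0$ after a success or if $\delta^{tx}_{t+1}=\Delta$. Otherwise it is $r_t$, $1$ or $\min\{r_t+1,R\}$ after action $\mathrm i$, $\mathrm n$ or $\mathrm x$, respectively.

Energies are nonnegative integers, with $B,E^{tx},R\ge1$ and $\Delta,T\ge2$. The state set $\mathcal X$ consists of the states with $\delta^{tx}\le\delta^{rx}$, so $|\mathcal X|\le(B+1)\Delta^2(R+1)$. The initial state is fixed, with $b_1=r_1=0$.

The cost of a policy is $L=\mathbb E\sum_{t=1}^T\delta^{rx}_t$. Let $L^*$ be the least cost of a causal policy that knows $P$ and $g$, and let $J=L^*/T$.

**Problem 1.** *Without knowing $P$ or $g$, minimize the regret $\mathrm{Reg}=L-L^*$.*

An upper bound on this regret also holds against the average-optimal stationary policy used as the benchmark in [1]. We write

$$
K=\Big\lceil\frac B{E^{tx}}\Big\rceil,\qquad \Gamma=\frac{\Delta(\Delta-1)}2,\qquad H=(K+2)\Gamma,\qquad \Lambda=\ln(TS|\mathcal X|).
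$$

Relative entropy is denoted by $D(\cdot\|\cdot)$, and its Bernoulli version by $\mathrm{kl}(\cdot\|\cdot)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## III. MDP Formulation

A *model* consists of error probabilities and conditional laws $Q(\cdot\mid z^t)$ for all histories. Its value function is given by $V_{T+1}=0$ and

$$
V_t(x,z^t)=\min_a\Big\{\delta^{rx}+\mathbb E\big[V_{t+1}(X_{t+1},Z^{t+1})\mid x,a,z^t\big]\Big\}. \tag{1}
$$

Minimizing actions are optimal among all randomized causal policies.

### A. Structure of the Value Function

The harvesting history can change the value by an amount proportional to $T$. The controlled state has a bounded effect.

**Lemma 1.** *The following hold in every model, for all $t$ and $z^t$.*

*(i) If $x$ and $x'$ have battery levels $b$ and $b'$, then*

$$
V_t(x,z^t)-V_t(x',z^t)\le\Gamma\Big(2+\Big\lceil\frac{(b'-b)^+}{E^{tx}}\Big\rceil\Big)\le H.
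$$

*(ii) The state reached when a transmission succeeds has value at most that of the state reached when it fails.*

*Proof.* See Appendix A.

### B. The Cost of a Wrong Model

The next result is not specific to AoI. An *input-driven system* has finite state, action and input sets, a fixed initial state, and nonnegative costs depending on $(X_t,A_t,Z_t)$. The next state is drawn from a known kernel given $(X_t,A_t,Z_t)$, using randomness independent of the input process. Its value function is defined as in (1).

**Theorem 1.** *Suppose that the value function of an input-driven system under the input law $Q$ satisfies $|V_t(x,z^t)-V_t(x',z^t)|\le H$ for all $t,x,x',z^t$. Let $P$ be any input law. Let $L$ be the cost under $P$ of the policy that is greedy for $V$, and let $L^*$ be the optimal cost under $P$. Then*

$$
\sqrt L\le\sqrt{L^*}+\sqrt{2H\,D(P\|Q)}. \tag{2}
$$

*The constant $2$ cannot be reduced.*

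*Proof.* See Appendix B.

Neither law needs to be Markov or stationary. The proof runs the two policies on the same input and follows the difference of their values, in which the unbounded effect of the input cancels.

## IV. RL Approach

The harvesting process is observed whatever the transmitter does, so it needs no exploration. The channel does need exploration, and by Lemma 1(ii) it suffices to underestimate each error probability, as in [5]. We use relative-entropy confidence bounds [17].

Let $n_t(r)$ count the transmissions of index $r$ before slot $t$, and let $n_t(z)$ count the visits to $z$ before slot $t$. For a count $n\ge1$, let $\bar n$ be the largest power of two not exceeding $n$, and put $\bar0=0$. Set $\ell=\ln(2(R+1)T^2)$.

**Algorithm 1.** In slot $t$:

1. Let $\bar g_t(r)$ be the failure frequency in the first $\bar n_t(r)$ transmissions of index $r$. Set
$$\hat g_t(r)=\min\{y\in[0,1]:\ \bar n_t(r)\,\mathrm{kl}(\bar g_t(r)\|y)\le\ell\},$$
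with $\hat g_t(r)=0$ if there are no samples.
2. In *general mode*, use a fixed harvesting law $Q$. In *Markov mode*, use the transition matrix
$$\hat P_t(z'\mid z)=\frac{1+N_t(z,z')}{S+\bar n_t(z)},$$
where $N_t(z,z')$ counts the moves to $z'$ among the first $\bar n_t(z)$ moves from $z$.
3. If $t=1$ or an estimate has changed, solve (1) for the current model. Take a minimizing action.

### A. General EH Processes

**Theorem 2.** *For every $P$ and $g$, Algorithm 1 in general mode satisfies*

$$
\sqrt L\le\sqrt{L^*}+\sqrt{2H\,D(P\|Q)}+C\Lambda\sqrt{HR}.
$$

*In particular, $\mathrm{Reg}\le C(\sqrt{HL^*d}+Hd)$, where $d=D(P\|Q)+R\Lambda^2$.*

*Proof.* See Appendix C.

Any universal code $Q$ therefore gives a learning algorithm. For example, consider the add-one predictor for $M$-state Markov chains, with a uniform initial state. A row used $n$ times contributes a likelihood ratio of at most $\binom{n+M-1}{M-1}$, so $P/Q\le T^{M^2}$ for every such chain. This has two consequences.

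- *Hidden harvesting states.* Suppose that $Z_t$ is an unknown function of an unobserved $M$-state chain. Mixing over the $S^M$ functions and using data processing gives $D(P\|Q)\le M^2\ln T+M\ln S$.
- *Changing environments.* Suppose that the transition matrix changes at $j$ unknown times. Mixing over these times gives $D(P\|Q)\le((j+1)S^2+j)\ln T$. The benchmark $L^*$ knows all the changes in advance.

Solving (1) for these mixtures may take exponential time.

### B. Markov EH Processes

Markov mode solves (1) only $O((S+R)\ln T)$ times, each in $O(T|\mathcal X|S^2)$ operations. Its leading regret term also has a factor $\sqrt S$, where the redundancy bound gives $S$.

**Theorem 3.** *For every time-homogeneous Markov chain $P$ on $S$ states and every $g$, Algorithm 1 in Markov mode satisfies*

$$
\mathrm{Reg}\le C\Lambda\sqrt{(S+R)HL^*}+C\Lambda^2H(S^2+R). \tag{3}
$$

*Suppose in addition that, for some integers $\tau\le T$ and $m$, any two rows of the $\tau$-step transition matrix are within total variation distance $1/2$, and $\max\{\max_ze(z),E^s+E^{tx}\}\le mE^{tx}$. Then the first term of (3) may be replaced by*

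$$
C\Lambda m\Gamma\sqrt{(S+R)\tau T}. \tag{4}
$$

*Proof.* See Appendix D.

The algorithm does not know $\tau$. For fixed $\Delta$, $R$ and $m$, its leading regret term is $\tilde O(\sqrt{S\min\{K,\tau\}T})$. Thus slow mixing raises this bound only until the mixing time reaches the battery size.

## V. Lower Bound

**Theorem 4.** *Let $E^{tx}=1$, $E^s=0$, $B=K$ and $g\equiv0$. Suppose that*

$$
\Delta\ge3,\qquad \min\{K,S\}\ge C\ln T,\qquad T\ge C\Delta^2KS.
$$

*There is a family of at most $2^S$ Markov chains on $S$ states, with $e(z)\in\{0,2\}$ and $J\le2$, such that every learning algorithm satisfies*

$$
\mathrm{Reg}\ge c\,\frac{\Delta\sqrt{KST}}{\ln T}
$$

*on some chain in the family.*

*Proof.* See Appendix E.

Since $H$ has order $\Delta^2K$, Theorems 3 and 4 give the minimax rate.

**Corollary 1.** *Take the energy costs and parameter range of Theorem 4, with $R\le S$ and $T\ge\Delta^2KS^3$. Fix a constant $J_0\ge2$. Over all Markov chains and channels with $J\le J_0$, the minimax regret is*

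$$
\tilde\Theta\big(\Delta\sqrt{KST}\big).
$$

For fixed $\Delta$ the restriction on $J$ can be dropped, because $J\le\Delta$. The uniform mixture $Q$ over the hard family has $D(P\|Q)\le S\ln2$. Hence the dependence on redundancy in Theorem 2 is also optimal in the worst case, up to logarithmic factors.

The normalizations in Theorem 4 are inessential:

- A sensing cost is included by measuring energy in units of $E^s+E^{tx}$.
- Regret is continuous in $(P,g)$, so all probabilities can be made positive, as in [1].
- The harvesting states can be given distinct harvest amounts. Multiply all energies by an integer larger than $ST$ and add distinct offsets from $\{0,\dots,S-1\}$. Within $T$ slots the offsets never pay for an update.

## VI. Conclusions

We have determined, up to logarithmic factors and in the range of Corollary 1, the minimax regret of the learning problem posed in [1]. The battery limits the effect that any past decision can have. For this reason, learning is possible at a uniform rate however strongly the energy arrivals are correlated. Theorem 1 turns the same property into a sharp bound for every input-driven system.

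We have not shown that (3) is tight for chains with a bounded number of states, or that (4) is tight when $\tau\ll K$. It is also open whether the $S^2$ in the lower-order term is needed.

## Appendix

### A. Proof of Lemma 1

(i) A *follower* starting from $x$ simulates an optimal *leader* starting from $x'$, on the same harvests. It idles until the leader first senses a new packet. It then copies the leader's transmissions and uses its own channel outcomes in the simulation. If it cannot afford a transmission, it *abandons* that packet and idles until the leader's next new packet. Outcomes of transmissions that are not copied are simulated privately. This is a valid causal policy, and the simulated leader has the correct law.

Let $y$ be the positive part of the leader's battery level minus the follower's. Harvesting, overflow and common actions do not increase $y$. An abandonment requires $y>0$ and leaves at most $(y-E^{tx})^+$. So at most $\lceil(b'-b)^+/E^{tx}\rceil$ packets are abandoned.

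The receiver ages agree unless the leader's latest delivered packet is an abandoned packet, its initially pending packet, or the packet initially at its receiver. While one such packet is the latest, the leader's age takes each value $j<\Delta$ at most once. The follower's excess cost for that packet is thus at most $\sum_{j=1}^{\Delta-1}(\Delta-j)=\Gamma$. This proves (i).

(ii) Let the follower start after the success and the leader after the failure. Their batteries are equal, so nothing is abandoned. The follower's receiver already has the leader's pending packet, so its age never exceeds the leader's. ∎

### B. Proof of Theorem 1

We write $p\varphi$ for the mean of $\varphi$ under $p$. The following lemma is used in all three upper bounds.

**Lemma 2.** *Let $(\mathcal F_t)$ be a filtration, and let $\omega_t$ be a finite-valued, $\mathcal F_{t+1}$-measurable outcome with conditional law $p_t$ given $\mathcal F_t$. Let the law $q_t$, the function $\varphi_t$, and the bounded variables $Y_t$, $a_t\ge0$ and $u_t\ge0$ be $\mathcal F_t$-measurable. Assume that $|Y_t|,|\varphi_t|\le h$, that $Y_1=Y_{T+1}=0$, and that*

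$$
q_t\varphi_t\le Y_t-a_t+u_t .
$$

*If, on every path, $Y_{t+1}=\varphi_t(\omega_t)$ for all but at most $N$ values of $t$, then*

$$
\Big(\mathbb E\sum_ta_t\Big)^{1/2}\le\Big(\mathbb E\sum_tu_t+2hN\Big)^{1/2}+\Big(2h\,\mathbb E\sum_tD(p_t\|q_t)\Big)^{1/2}.
$$

*Proof.* Fix $\lambda>0$ and put $W_t=\lambda+h+Y_t\in[\lambda,\lambda+2h]$. Jensen's inequality gives $p\ln f\le\ln(qf)+D(p\|q)$ for positive $f$. Hence

$$
\begin{aligned}
p_t\ln(\lambda+h+\varphi_t)&\le\ln(W_t-a_t+u_t)+D(p_t\|q_t)\\
&\le\ln W_t-\frac{a_t}{\lambda+2h}+\frac{u_t}\lambda+D(p_t\|q_t).
\end{aligned}
$$

At an exceptional time, $\ln W_{t+1}$ exceeds $\ln(\lambda+h+\varphi_t(\omega_t))$ by at most $2h/\lambda$. Put $U=\mathbb E\sum_tu_t+2hN$ and $I=\mathbb E\sum_tD(p_t\|q_t)$. Summing over $t$ and using $W_1=W_{T+1}$ gives

$$
\mathbb E\sum_ta_t\le(\lambda+2h)(U/\lambda+I).
$$

The infimum over $\lambda$ is $(\sqrt U+\sqrt{2hI})^2$. ∎

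*Proof of (2).* Run the greedy policy and a deterministic $P$-optimal policy on the same input, with conditionally independent transitions. Denote their states by $X_t,X'_t$ and their costs by $c_t,c'_t$. Take $Z_{T+1}$ to be constant. Let $\omega_t=(Z_{t+1},X_{t+1},X'_{t+1})$, with conditional laws $p_t$ under $P$ and $q_t$ under $Q$.

Put $Y_t=V_t(X_t,Z^t)-V_t(X'_t,Z^t)$, and let $\varphi_t$ express $Y_{t+1}$ as a function of $\omega_t$. The first policy attains the minimum in the Bellman equation, so $q_t\varphi_t\le Y_t-c_t+c'_t$. The chain rule gives $\mathbb E\sum_tD(p_t\|q_t)\le D(P\|Q)$. Lemma 2 with $h=H$ and $N=0$ proves (2).

*Sharpness.* From a cost-free initial state, the controller must choose one of two absorbing states, $0$ or $1$. It then pays $\mathbf 1\{X_t\ne Z_t\}$, where the input is binary and $Z_1=0$. Under $Q$ the input flips with probability $q<1/2$. The greedy choice is $0$, and we may take $H=\sum_{j\ge0}(1-2q)^j=1/(2q)$.

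Fix $s>1$. Under $P$, let the input move from $0$ to $1$ with probability $sq$, and back with probability $q/s$. As $T\to\infty$,

$$
\frac LT\to\frac{s^2}{1+s^2},\qquad \frac{L^*}T\to\frac1{1+s^2},
$$

$$
\frac{D(P\|Q)}T\to\frac{\mathrm{kl}(sq\|q)+s^2\,\mathrm{kl}(q/s\|q)}{1+s^2}=\frac{q(s-1)^2}{1+s^2}+O(q^2).
$$

Letting $q\to0$ gives $2H\,D(P\|Q)/(\sqrt L-\sqrt{L^*})^2\to1$. ∎

### C. Proof of Theorem 2

Steps 1–3 apply to both modes. Run the learner and a deterministic optimal policy on the same harvests, with independent channels. Primes refer to the optimal policy, $c_t$ and $c'_t$ are the receiver ages, and $\mathcal F_t$ is the joint history.

The outcome $\omega_t$ consists of $Z_{t+1}$ and the two failure indicators, where an idle transmitter has indicator $0$. Its conditional law is $p_t=\mu_t\otimes\nu_t\otimes\nu'_t$. The irrelevant symbol $Z_{T+1}$ is constant in general mode and follows the chain in Markov mode.

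**Step 1: counting.** For a given $r$ or $z$, each value of $\bar n$ is in force for at most $\max\{\bar n,1\}$ uses of $r$ or visits to $z$. There are at most $\log_2T+2$ such values.

Put $\alpha_t=1/\max\{\bar n_t(Z_t),1\}$. Put $\beta_t=4\ell/\max\{\bar n_t(r),1\}$ if the learner transmits with index $r$, and $\beta_t=0$ if it idles. On every path,

$$
\sum_t\alpha_t\le CS\Lambda,\qquad \sum_t\beta_t\le CR\Lambda^2. \tag{5}
$$

**Step 2: a reference channel.** The learner's outcomes for each index can be drawn in advance as an i.i.d. sequence. Let $\mathcal G_t\in\mathcal F_t$ be the event that $\bar n_t(r)\,\mathrm{kl}(\bar g_t(r)\|g(r))\le\ell$ for every index with samples. By the Chernoff bound, this inequality fails with probability at most $2e^{-\ell}$ for each index and sample size. A union bound gives $\Pr(\bigcup_t\mathcal G_t^c)\le1/T$. On $\mathcal G_t$ we have $\hat g_t(r)\le g(r)$ for all $r$.

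Write $\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, and recall that $\mathsf h^2\le D$. Suppose that $\mathcal G_t$ holds and the learner transmits, and omit the index. The triangle inequality through $\bar g_t$ gives $\mathsf h^2(g,\hat g_t)\le\beta_t$. This is trivial if there are no samples.

Let $\tilde\nu_t$ be Bernoulli with parameter $\tilde g=\max\{\hat g_t,g/4\}$. Then

$$
0\le\tilde g-\hat g_t\le\beta_t,\qquad \mathsf h^2(\nu_t,\tilde\nu_t)\le\beta_t,\qquad D(\nu_t\|\tilde\nu_t)\le9\beta_t. \tag{6}
$$

The first bound holds because $\hat g_t<g/4$ implies $(\sqrt g-\sqrt{\hat g_t})^2\ge g/4$. The second holds because $\tilde g\in[\hat g_t,g]$. For the third, $\nu_t\le4\tilde\nu_t$ gives $D\le\chi^2\le9\mathsf h^2$. If the learner idles or $\mathcal G_t$ fails, put $\tilde\nu_t=\nu_t$.

**Step 3: the drift.** Let $\hat V$ be the value function of the model used in slot $t$, and let $\hat\mu_t$ be that model's law for $Z_{t+1}$. Define

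$$
q_t=\hat\mu_t\otimes\tilde\nu_t\otimes\nu'_t,\qquad Y_t=\hat V_t(X_t,Z^t)-\hat V_t(X'_t,Z^t).
$$

Let $\varphi_t(\omega_t)$ be the corresponding difference at time $t+1$, computed with the same $\hat V$. Both differences are bounded by $H$. We claim that

$$
q_t\varphi_t\le Y_t-c_t+c'_t+\zeta_t,\qquad \zeta_t=H\beta_t+2H\,\mathbf 1\{\mathcal G_t^c\}. \tag{7}
$$

If both channels had error probabilities $\hat g_t$, then (1) would give (7) without $\zeta_t$. On $\mathcal G_t$, raising the primed error probability to its true value can only lower the mean of $\varphi_t$, by Lemma 1(ii). Raising the learner's error probability to $\tilde g$ adds at most $H\beta_t$, by (6). Outside $\mathcal G_t$, each of the two changes adds at most $H$. This proves (7). Also, $\mathbb E\sum_t\zeta_t\le CHR\Lambda^2$.

**Step 4: general mode.** The model changes at most $CR\Lambda$ times. By the chain rule, (5) and (6),

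$$
\mathbb E\sum_tD(p_t\|q_t)\le D(P\|Q)+CR\Lambda^2.
$$

Apply Lemma 2 with $a_t=c_t$ and $u_t=c'_t+\zeta_t$, and use subadditivity of the square root. ∎

### D. Proof of Theorem 3

As in [16], we apply Bernstein's inequality to the true value function and then sum variances. Here this is done for the difference between two trajectories, and Lemma 2 controls the remainder.

**Step 1: total divergence.** The successors of the visits to each $z$ can be drawn in advance as an i.i.d. sequence. Consider a row $p$ and its add-one estimate $\hat p$ from $n$ samples with counts $N_i$. Since $\mathbb E[1/(N_i+1)]\le1/((n+1)p_i)$, Jensen's inequality gives

$$
\mathbb E\,D(p\|\hat p)\le\ln\sum_ip_i^2\,\mathbb E\frac{n+S}{N_i+1}\le\ln\frac{n+S}{n+1}\le\frac S{n+1}.
$$

Each estimate is used at most $\max\{n,1\}$ times. Summing over rows and sample sizes, and using (5) and (6),

$$
\mathbb E\sum_tD(p_t\|q_t)\le C\Lambda^2(S^2+R). \tag{8}
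$$

**Step 2: cancelling the costs.** Define $Y^*_t$ and $\varphi^*_t$ as in Appendix C, using the true value function $V^*_t(x,z)$. Let

$$
\rho_t=c_t+\mathbb E[V^*_{t+1}(X_{t+1},Z_{t+1})\mid\mathcal F_t]-V^*_t(X_t,Z_t)\ge0 .
$$

Then $\mathbb E\sum_t\rho_t=\mathrm{Reg}$. Since the primed policy is optimal,

$$
p_t\varphi^*_t=Y^*_t+d_t,\qquad d_t=c'_t-c_t+\rho_t. \tag{9}
$$

Put $\xi_t=(p_t-q_t)\varphi^*_t$. Subtracting (9) from (7) gives

$$
q_t(\varphi_t-\varphi^*_t)\le(Y_t-Y^*_t)-\rho_t+\zeta_t+|\xi_t| .
$$

Apply Lemma 2 with $h=2H$, $a_t=\rho_t$ and $N\le C(S+R)\Lambda$. Squaring and using (8),

$$
\mathrm{Reg}\le2\,\mathbb E\sum_t|\xi_t|+C\Lambda^2H(S^2+R). \tag{10}
$$

**Step 3: bounding $\xi_t$.** Let $v_t$ be the variance of $\varphi^*_t$ under $p_t$. Averaging over some coordinates of this product law does not increase the variance. Omitting the time index and the common factor $\nu'$,

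$$
\mu\otimes\nu-\hat\mu\otimes\tilde\nu=(\mu-\hat\mu)\otimes\nu+\mu\otimes(\nu-\tilde\nu)-(\mu-\hat\mu)\otimes(\nu-\tilde\nu).
$$

In the first term, $\mu-\hat\mu$ acts on the average of $\varphi^*_t$ over the true channels. That function is determined by $(t,Z_t,X_t,A_t,X'_t,A'_t)$, so it belongs to a deterministic family of size at most $9TS|\mathcal X|^2$. Apply Bernstein's inequality with a union bound over this family and the sample sizes. Add-one smoothing changes an empirical mean by at most $2HS\alpha_t$. Hence, with probability at least $1-1/T$, the first term is bounded in absolute value, for all $t$, by

$$
C\sqrt{\Lambda\alpha_tv_t}+CH(\Lambda+S)\alpha_t .
$$

The exceptional event contributes at most $2H$ to $\mathbb E\sum_t|\xi_t|$.

For the second term, write $\nu-\tilde\nu=2\sqrt\nu f-f^2$ with $f=\sqrt\nu-\sqrt{\tilde\nu}$. Center the integrand, and use the Cauchy–Schwarz inequality and (6). This gives the bound $2\sqrt{\beta_tv_t}+2H\beta_t$.

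By Pinsker's inequality, the third term is bounded by $H\|\mu-\hat\mu\|_1\|\nu-\tilde\nu\|_1\le H\,D(p_t\|q_t)$.

Put $\mathcal V=\mathbb E\sum_tv_t$. Combining these bounds with (5), (8), (10) and the Cauchy–Schwarz inequality,

$$
\mathrm{Reg}\le C\Lambda\sqrt{(S+R)\mathcal V}+C\Lambda^2H(S^2+R). \tag{11}
$$

**Step 4: total variance.** By (9),

$$
v_t=\mathbb E[(Y^*_{t+1})^2\mid\mathcal F_t]-(Y^*_t+d_t)^2\le\mathbb E[(Y^*_{t+1})^2\mid\mathcal F_t]-(Y^*_t)^2+2H|d_t|. \tag{12}
$$

We have $Y^*_1=Y^*_{T+1}=0$ and $\mathbb E\sum_t|d_t|\le L^*+L+\mathrm{Reg}=2L$. Thus $\mathcal V\le4H(L^*+\mathrm{Reg})$. Substituting in (11) and solving for $\mathrm{Reg}$ proves (3).

**Step 5: mixing chains.** In $\tau$ slots the battery moves by at most $m\tau E^{tx}$. By Lemma 1, the resulting change of controlled state alters the value by at most $3m\tau\Gamma$. Each slot costs at most $\Delta\le2\Gamma$. So, if $t+\tau\le T+1$,

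$$
\big|V^*_t(x,z)-\mathbb E[V^*_{t+\tau}(x,Z_{t+\tau})\mid Z_t=z]\big|\le5m\tau\Gamma .
$$

Let $G_t=\max_{x,z,z'}|V^*_t(x,z)-V^*_t(x,z')|$. Then $G_t\le G_{t+\tau}/2+10m\tau\Gamma$ for these $t$, and $G_t\le\tau\Delta$ for the others. Hence $G_t\le20m\tau\Gamma$.

Time homogeneity also gives $0\le V^*_t-V^*_{t+1}\le\Delta$. Together these bounds imply $|Y^*_s-Y^*_t|\le G:=50m\tau\Gamma$ whenever $|s-t|\le\tau$.

Divide time into blocks of at most $\tau$ slots. Within each block, repeat (12) after subtracting from $Y^*$ its value at the start of the block. This gives

$$
\mathcal V\le\lceil T/\tau\rceil G^2+4GL\le Cm^2\Gamma^2\tau T .
$$

Now (11) proves (4). ∎

### E. Proof of Theorem 4

We construct warning states that are occasionally followed by a drought. The drought probabilities lie close to a value at which updating in every slot and in every other slot are equally good. We then use Assouad's method [18].

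**Step 1: the chains.** Put $k=\lceil3\ln T\rceil$, $n=S-2k\ge S/2$, $\eta=k/K\le1/2$ and $\gamma=1-\eta$. The chain passes through three kinds of periods, starting with a charging period.

- A *charging period* passes through $k$ states in order, leaving each with probability $k/(100K)$ per slot. These states harvest $2$ units. All other states harvest nothing.
- A *warning period* follows. It is spent in one state $i$, chosen uniformly from $n$ states, which is left with probability $\eta$ per slot. Next comes a drought with probability $\theta_i$, and a charging period otherwise.
- A *drought* passes through $k$ states in order, leaving each with probability $k/(8\Delta(K+1))$ per slot. A charging period follows.

Each $\theta_i$ is one of $\theta_\pm=(1\pm\varepsilon)\theta_0$, where

$$
\theta_0=\frac1{\Gamma-\eta(\Delta-2)},\qquad M=\Big\lfloor\frac T{600K}\Big\rfloor,\qquad \varepsilon^2=\frac n{128M\theta_0}.
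$$

For integers $\Delta\ge3$ we have $\Delta-2\le\Gamma/3$, so $1/\Gamma\le\theta_0\le3/(2\Gamma)\le1/2$. The assumption on $T$ gives $\varepsilon\le1/2$, and hence $\theta_+\le9/(4\Gamma)$.

Let $\mathcal G$ be the event that, among the first $T$ periods of each kind, charging periods last at least $K$ slots, warning periods fewer than $K$, and droughts at least $\Delta(K+1)$. We have $\Pr(\mathrm{Bin}(j,p)\ge k)\le(ejp/k)^k$ and $\gamma^{K-1}\le e^{1-k}$. Therefore

$$
\Pr(\mathcal G^c)\le3Te^{1-k}\le9/T^2.
$$

To check that $J\le2$, consider the policy that transmits whenever it can. On $\mathcal G$ it idles only in slot $1$, in droughts, and in the slot after a drought. The expected number of warning periods starting by time $T$ is at most $T/(100K)$, since each requires $k$ departures from charging states. Each adds at most $\theta_+(8\Delta(K+1)+1)(\Delta-1)\le74K$ to the expected cost. Hence $L^*\le1.74T+2\Delta+9\Delta/T\le2T$.

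**Step 2: scores.** Put $w(j)=(\Delta-j)^+$ and $W(a)=\sum_{j>a}w(j)$. Give slot $t$ the reward $w(\delta^{rx}_{t+1})$. The total expected reward differs from $\Delta T-L$ by at most $\Delta$.

An *excursion* runs from the first slot of a warning period through the first slot of the next charging period. Nothing new is observed while a warning period continues. Given the past, the warning state and its random seed, any policy therefore follows a *rule* $u$: a fixed set of slots in which it transmits if the warning period is still running.

Evaluate the rule starting from age $1$. Let $N$ be its number of transmissions in the warning period, and let $a$ be the resulting age. The *score* of the excursion is its reward in the warning period, plus

$$
\begin{cases}\Gamma(K-N)+W(a),&\text{if a drought follows},\\ w(1),&\text{otherwise.}\end{cases}
$$

Slots outside excursions have score $w(1)$. The reward of any policy is at most its score. Indeed, an excursion has at most $K$ units available, each later update earns at most $\Gamma$, and the update already held earns at most $W(a)$.

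Let $\Phi_\theta(u)$ be the expected score of an excursion with drought probability $\theta$. It is defined for every rule, without a battery constraint, and is affine in $\theta$. Write $\mathrm{gap}_\theta(u)=\max_{u'}\Phi_\theta(u')-\Phi_\theta(u)$.

Consider the following informed policy, which skips any transmission it cannot afford. It transmits in every charging slot, uses a maximizing rule in each warning period, and transmits in every $\Delta$th slot of a drought. On $\mathcal G$, it starts each excursion with age $1$ and a full battery, and its reward equals its score except in slot $1$.

Extend the horizon to the end $T'$ of the excursion containing slot $T$, taking $T'=T$ if there is none. The learner idles after $T$. The overshoot is dominated by one plus a sum of geometric variables with total mean at most $C\Delta K$, so $\mathbb E(T'-T)^2\le C\Delta^2K^2$. The extension therefore changes expected rewards by at most $C\Gamma K$.

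The total score is at most $\Delta T'+T\Gamma(K+1)$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $C\Gamma K$ to its mean. Let $t_j$ be the first slot of excursion $j$, and let $\mathrm{gap}_j$ be the gap of the learner's rule in it. We obtain

$$
\mathrm{Reg}\ge\mathbb E\sum_j\mathbf 1\{t_j\le T\}\,\mathrm{gap}_j-C\Gamma K. \tag{13}
$$

**Step 3: no rule is good for both probabilities.** Telescope $W$ over the warning period, using $\Gamma=w(1)+W(1)$. Up to a constant independent of $u$, the quantity $-\Phi_\theta(u)$ is then a $\gamma$-discounted sum of losses. At age $a$, the loss is $\theta W(a)$ for transmitting and $(1-\theta)\min\{a,\Delta-1\}$ for idling.

The rule $u_1$ that always transmits has discounted loss $\theta W(a)+\gamma\theta W(1)/\eta$ from age $a$. Idling once and then following $u_1$ increases this loss by

$$
\kappa_\theta(a)=(1-\theta)\min\{a,\Delta-1\}-\theta\big[\eta W(a)+\gamma w(a+1)+\gamma W(1)\big].
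$$

This is nondecreasing in $a$, and $\kappa_\theta(1)=1-\theta/\theta_0$. So $u_1$ is optimal at $\theta_0$.

Let $u_2$ transmit in even slots only. It idles exactly in slots $1,3,5,\dots$, always at age $1$. Hence

$$
\Phi_{\theta_+}(u_2)-\Phi_{\theta_+}(u_1)=\frac{-\kappa_{\theta_+}(1)}{1-\gamma^2}\ge\frac\varepsilon{2\eta}.
$$

Since $\Phi_\theta$ is affine in $\theta$, every rule $u$ satisfies

$$
\mathrm{gap}_{\theta_+}(u)+\mathrm{gap}_{\theta_-}(u)\ge\Phi_{\theta_+}(u_2)+\Phi_{\theta_-}(u_1)-2\Phi_{\theta_0}(u_1)\ge\frac\varepsilon{2\eta}. \tag{14}
$$

**Step 4: testing.** Choose the $\theta_i$ independently and uniformly from $\{\theta_-,\theta_+\}$. For every choice, $\mathbb Et_1$ and $\mathbb E(t_{j+1}-t_j)$ are at most $100K+1/\eta+8\theta_+\Delta(K+1)\le150K$. Markov's inequality gives $\Pr(t_j\le T)\ge3/4$ for $j\le M$.

Fix $j\le M$. The $j$th warning state is independent of the parameters and the earlier history. Condition on its being $i$, and on all parameters except $\theta_i$. Let $\mathbb P_\pm$ be the law of the learner's seed and the history before $t_j$ when $\theta_i=\theta_\pm$. Only earlier exits from state $i$ distinguish these laws, so

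$$
D(\mathbb P_+\|\mathbb P_-)=\frac{j-1}n\,\mathrm{kl}(\theta_+\|\theta_-)\le\frac Mn\cdot\frac{(2\varepsilon\theta_0)^2}{\theta_-(1-\theta_-)}\le\frac{16M\theta_0\varepsilon^2}n=\frac18 .
$$

By Pinsker's inequality, their total variation distance is at most $1/4$. The measure $\min\{\mathbb P_+,\mathbb P_-\}$ therefore gives mass at least $1/2$ to $\{t_j\le T\}$. By (14), the $j$th term of (13) is at least $\varepsilon/(8\eta)$ on average over the parameters.

All gaps are nonnegative, so the average regret over the family is at least

$$
\frac{M\varepsilon}{8\eta}-C\Gamma K=\frac K{8k}\sqrt{\frac{Mn}{128\,\theta_0}}-C\Gamma K\ge c\,\frac{\sqrt{\Gamma KST}}k-C\Gamma K .
$$

If the constant in the hypotheses is large enough, the last term is at most half of the preceding one. Since $\Gamma\ge\Delta^2/3$, the theorem follows. ∎
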